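# ASYMPTOTIC LIMITS OF RATIONAL RELAXATION FOR SIGMOID-LIKE NEURAL NETWORKS IN ANY INPUT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rational relaxation encloses the output of a neural network between two rational functions of its input. We study how tight such an enclosure can be at a given degree. Fix any feedforward sigmoid or tanh network with $m$ hidden layers whose scalar output is not constant on a given box. We prove that, as the degree $D$ tends to infinity, the smallest gap lies between $\exp(-(2+o(1))D\log_m D)$ and $\exp(-(1-o(1))D\log_m D)$, where $\log_m$ is the $m$-fold iterated logarithm. Both constants are best possible. For one-dimensional inputs, the constant is exactly 2 for every such network. For a sum of $d$ such networks, each reading its own input coordinate, it is at most $1+7/\sqrt d$. Thus the factor 2 familiar from univariate rational approximation can disappear in high dimension.

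## 1 INTRODUCTION

Verifiers for neural networks (NNs) with sigmoid-like activations replace transcendental functions by bounds that a solver can handle. These bounds are usually linear (Zhang et al., 2018) or polynomial (Kochdumper et al., 2023). Anonymous (2026) proposed nested rational bounds of order $k$ for a single activation. Composing them layer by layer encloses the whole NN between two rational functions, and the enclosure converges as $k$ grows.

Composition is expensive in degree. For a chain of $m$ neurons, the degree is $D=(2k-1)^m$. The Taylor remainder at the last neuron alone leaves a gap of at least $\exp(-O(k\log k))$, which is $\exp(-O(D^{1/m}\log D))$. This raises the question of how much better any rational enclosure can be.

We answer it up to a factor 2 in the exponent, and show that this factor reflects a real difference between networks. All results concern a fixed NN with $m$ hidden layers and a non-constant scalar output on a fixed box, in the limit $D\to\infty$. They need no genericity assumption on the weights. Our contributions are:

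1. In every input dimension, we construct enclosures with gap $\exp(-(1-o(1))D\log_m D)$, and we prove that the gap is always at least $\exp(-(2+o(1))D\log_m D)$.
2. For one-dimensional inputs, we prove that the constant is exactly 2.
3. For sums of $d$ such networks on separate coordinates, we prove that the constant is at most $1+7/\sqrt d$. By the second result, no restriction to a line can give this bound.

## 2 RELATED WORK

Telgarsky (2017) relates ReLU networks to rational functions. Li et al. (2026) approximate one sigmoid on $[-a,a]$ to error $\delta$ with degree $O(\log^2(a/\delta))$. Tang & Townsend (2026) simulate smooth networks by small rational networks, measuring size rather than degree.

In one complex variable, Walsh's theorem gives faster than geometric convergence for single-valued functions whose singular set has zero capacity (see Baratchart et al., 2024). Rates for meromorphic functions are tied to their growth (Freund, 1988; Beauduin, 2026), but already $\tanh\circ\tanh$ has infinitely many essential singularities. Parfenov (1986) and Prokhorov (1993) proved that Walsh's exponent doubles along a subsequence of degrees. We use their argument with products of Hankel singular values.

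Our univariate lower bound uses the Wronskian counting argument from the functional Roth theorem and from Nevanlinna theory (Chudnovsky & Chudnovsky, 1983; Osgood, 1985; Steinmetz, 1986). The new ingredient is a quantitative lower bound on these Wronskians, proved by induction on depth. Lemma A.6 extends the pole argument used for identifiability (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021).

## 3 PRELIMINARIES

**Neural Networks** An NN is a function $f=h^{(m+1)}\circ\sigma\circ h^{(m)}\circ\cdots\circ\sigma\circ h^{(1)}$ from $\mathbb R^d$ to $\mathbb R$, with $m\ge1$, real affine maps $h^{(\ell)}$, and $\sigma(y)=1/(1+e^{-y})$. This covers tanh activations, since $\tanh y=2\sigma(2y)-1$. It also covers the margin between two classes.

Let $\mathcal N_{-1}$ be the constants, $\mathcal N_0$ the affine functions, and
$$\mathcal N_\ell=\mathcal N_{\ell-1}+\operatorname{span}_{\mathbb R}\{\sigma(g):g\in\mathcal N_{\ell-1}\}.$$
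Let $\mathcal S_\ell$ be the real algebra generated by $\mathcal N_\ell$ and all $e^g$ with $g\in\mathcal N_{\ell-1}$. It is closed under differentiation.

**Asymptotics** We write $\log_\ell$ and $\exp_\ell$ for $\ell$-fold iterates and set
$$R=\log_{m-1}D,\qquad\text{so that}\qquad R^{-D}=\exp(-D\log_m D).$$
Constants $c,C$ and the symbols $O,o$ may depend on all fixed data, but never on the polynomials being estimated. A quantity is *negligible* if it is eventually below $R^{-CD}$ for every $C$. A *box* is a product of nondegenerate compact intervals, and $\|\cdot\|_X$ is the supremum norm on $X$.

**Polynomials** We use three classical facts about polynomials $P,Q$ of degree at most $k$.

- **(F1)** For an interval $J\subset[-T,T]$, we have $\|P\|_{|z|\le T}\le(CT/|J|)^k\|P\|_J$. On a fixed box $X$, the coefficients of $P$ are at most $e^{O(k)}\|P\|_X$.
- **(F2)** $\|PQ\|_J\ge e^{-O(k)}\|P\|_J\|Q\|_J$.
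- **(F3)** For some $\tau\in[T,3T/2]$, we have $\min_{|z|=\tau}|P|\ge e^{-O(k)}\|P\|_{|z|\le T}$.

## 4 OPTIMAL RATIONAL RELAXATION OF NEURAL NETWORKS

We first define the quantity of interest. The three theorems below are proved in Appendix A.

**Definition 4.1.** A *relaxation of degree $D$* of $f$ on a box $X$ is a pair of real rational functions with $r_l\le f\le r_u$ on $X$. Their numerators and denominators have total degree at most $D$, and the denominators have no zeros on $X$. Let $\operatorname{gap}_D$ be the infimum of $\|r_u-r_l\|_X$, and let
$$\operatorname{rate}_D=\frac{\log(1/\operatorname{gap}_D)}{D\log_m D}.$$

The gap lies between the best uniform error of degree $D$ and twice that error, so we work with either.

**Theorem 4.2** (Any dimension)**.** *Let $f$ be an NN with $m$ hidden layers that is not constant on a box $X\subset\mathbb R^d$. Then*
$$1\le\liminf_{D\to\infty}\operatorname{rate}_D\le\limsup_{D\to\infty}\operatorname{rate}_D\le2.$$

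Equivalently, the least degree needed for gap $e^{-L}$ lies between $(\frac12-o(1))L/\log_m L$ and $(1+o(1))L/\log_m L$.

**Theorem 4.3** (One dimension)**.** *If moreover $d=1$, then $\lim_{D\to\infty}\operatorname{rate}_D=2$.*

**Theorem 4.4** (High dimension)**.** *Let $f(x)=f_1(x_1)+\dots+f_d(x_d)$, where each $f_j$ is a non-constant NN with $m$ hidden layers. On every box,*
$$\limsup_{D\to\infty}\operatorname{rate}_D\le1+7/\sqrt d.$$

**Corollary 4.5.** *For every $m$, neither constant in Theorem 4.2 can be improved. Moreover, an NN with one hidden layer of $w$ neurons, linearly independent weight rows and nonzero output weights has $\limsup\operatorname{rate}_D\le1+7/\sqrt w$ on every box.*

*Proof.* The function in Theorem 4.4 is an NN with $m$ hidden layers and block-diagonal weights. The first claim thus follows from Theorems 4.3 and 4.4. For the second, restrict to a $w$-dimensional affine piece of the box on which the pre-activations are coordinates. □

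Strict nesting, as required by Anonymous (2026), does not change these rates. If $\|f-r_k\|_X\le\varepsilon_k$ for a decreasing summable sequence, then the pairs $r_k\mp4\sum_{j\ge k}\varepsilon_j$ are sound and strictly nested.

## 5 APPROACH TO THE BOUNDS

**Construction** A denominator of degree $o(D)$ can absorb the singularities of $f$ out to radius almost $R$.

**Proposition 5.1.** *Let $f\in\mathcal N_m$ and $T=R/(\log R)^4$. Let $X\subset[-T,T]^d$ be a box, possibly depending on $D$. There are real polynomials $q$ and $P_k$, $k\in\mathbb N^d$, of degree $o(D)$, such that $q$ has no zeros on $X$,*
$$\sum_k\|P_k/q\|_X\,T^{|k|}\le e^{o(D)},$$
*and $f-\sum_kx^kP_k/q$ is negligible on $X$.*

**Lower Bound at All Scales** Call an interval $J$ *admissible* if it is fixed, or if $J=[r,2r]$ with $r\le R$ and $r\to\infty$. The growing intervals are needed for the induction on depth and for Theorem 4.4.

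**Proposition 5.2.** *Let $d=1$, $f\in\mathcal N_m\setminus\mathcal N_{m-1}$ and $\eta>0$, and let $J$ be admissible. All complex polynomials $P,Q$ of degree $O(D)$ satisfy*
$$\|Qf-P\|_J\ge e^{-O(D)}(|J|/R)^{\deg P+\deg Q+\eta D}\|Q\|_J,$$
*where $\deg0=0$. Every non-constant univariate NN with $m$ hidden layers lies in $\mathcal N_m\setminus\mathcal N_{m-1}$.*

Together, the propositions reduce a univariate NN to a power series that is hard to approximate.

**Corollary 5.3.** *Let $f$ be a non-constant univariate NN with $m$ hidden layers, and let $\rho=T/4=R^{1-o(1)}$. Up to a negligible error, $f=r+G$ on $[-\rho,\rho]$. Here $r$ is a real rational function of degree $o(D)$ without poles on that interval. The function $G$ is holomorphic on $|z|\le\rho$, real on the real axis, and bounded by $e^{o(D)}$. For admissible $J\subset[-\rho,\rho]$, $\deg P\le N=O(D)$ and $\deg Q\le n\le N$,*
$$\|QG-P\|_J\ge R^{-o(D)}(|J|/R)^{N+n}\|Q\|_J.\tag{1}$$

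*Proof.* Apply Proposition 5.1 to $X=[-\rho,\rho]$ and normalize $\|q\|_X=1$. By (F1), $a=\sum_kz^kP_k$ is bounded by $e^{o(D)}$ on $|z|\le T$. By (F3), $|q|\ge e^{-o(D)}$ on a circle of radius between $T/2$ and $3T/4$. Let $G$ be the Cauchy integral of $a/q$ over this circle, and let $r$ be the sum of the principal parts inside it.

For (1), write $r=p_0/q_0$. Apply Proposition 5.2 to $Qq_0$ and $Pq_0+Qp_0$, use (F2), and let $\eta\to0$. □

**Many Variables** Each coordinate of a sum forces the denominator to spend some degree on it. Because all coordinates share one total degree, these costs accumulate. Lemma A.8 makes this precise by removing one variable at a time.

**Limitations** The $o(1)$ terms depend on the NN and the box, and we make no claim about small $D$. Degree measures the symbolic expression in the input, not the cost of a solver that keeps auxiliary variables. Also, certifying one particular margin may not require a uniformly small gap.

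## 6 CONCLUSION

For every fixed non-constant sigmoid-like NN with $m$ hidden layers, the best rational relaxation has exponent asymptotically between $D\log_m D$ and $2D\log_m D$. The upper end is attained in one dimension. Sums of networks on many separate coordinates approach the lower end. The exact constant for a general NN with $d\ge2$ inputs remains open.

# A PROOFS

## A.1 PROOF OF PROPOSITION 5.1

Let $X\subset\mathbb C^d$ be compact. A *frame* consists of a weight $\Lambda>0$ and a list $q_1,\dots,q_p$ of non-constant real polynomials without zeros on $X$. For real $k\ge0$, let $\mathcal R_k$ be the real span of the fractions $P/\prod_jq_j^{k_j}$ with real $P$, whose numerator and denominator have degree at most $k$. Define
$$[u]=\inf\Big\{\sum_i\|r_i\|_X\,e^{\Lambda k_i}\ :\ u=\sum_ir_i\text{ on }X,\ r_i\in\mathcal R_{k_i}\Big\}.$$
This norm dominates $\|u\|_X$ and is submultiplicative and countably subadditive. It does not increase when the list is extended or the weight is lowered.

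Suppose $[u]<A$. *Truncating at $\nu$* means keeping the terms with $k_i\le\nu$. This gives $u=P/q+v$, where $q=\prod_jq_j^{\lfloor\nu/\deg q_j\rfloor}$ and
$$\deg P,\ \deg q\le(p+1)\nu,\qquad\|P/q\|_X\le A,\qquad\|v\|_X\le Ae^{-\Lambda\nu}.$$

**Lemma A.1.** *Let $[u]<A$ with $A\ge1$, and let $|u|\ge1/2$ on $X$. After adding at most one polynomial to the list and dividing the weight by $4(p+1)$, we have $[1/u]\le64A$.*

*Proof.* Truncate at $\nu=(4/\Lambda)\log(8A)$. Then $|P/q|\ge1/4$ on $X$, so we may add $P$ to the list unless it is constant. In the new frame,
$$[q/P]\le4e^{\Lambda\nu/4}=32A,\qquad[v]\le Ae^{-\Lambda\nu/2}=1/(64A).$$
Now sum the series $1/u=(q/P)\sum_i(-vq/P)^i$. □

**First estimate.** Fix finitely many neurons $\sigma(g)$, including all neurons that feed them. Let $\Lambda$ be large, and suppose that $|x_i|\le e^\Lambda$ and $|1+e^{-g}|\ge1/2$ on $X$. Affine functions have norm $O(e^{2\Lambda})$. Applying Lemma A.1 to $1+e^{-g}$ for one neuron after another gives $[\sigma(g)]\le Ce^{[g]}$. We end in a frame of bounded length and weight at least $c\Lambda$, in which
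$$\log[u]\le\exp_\ell(3\Lambda).\tag{2}$$
This holds for each fixed $u$ built from these neurons that lies in $\mathcal N_\ell$ with $\ell\ge0$, or in $\mathcal S_\ell$ with $\ell\ge1$.

**Second estimate.** Let $X$ be as in the proposition, and start from $\Lambda=(\log R)^2$. Define
$$[u]_*=\inf\Big\{\sum_k[\alpha_k]\,T^{|k|}\ :\ u=\sum_k\alpha_kx^k\text{ on }X\Big\}.$$
This norm is also submultiplicative and countably subadditive. It satisfies $[u]_*\le[u]$ and $[x_i]_*\le T$.

Let $g\in\mathcal N_\ell$ be a pre-activation, and let $M\ge[g]_*$ be a positive integer. Put
$$p_M(y)=\prod_{k=0}^{M-1}\Big(1+\frac{y^2}{\pi^2(2k+1)^2}\Big).$$
The function $\Psi=\sigma p_M$ is holomorphic on $|y|\le2\pi M$. On the boundary circle, $\sigma$ is bounded by an absolute constant and $|p_M|\le\cosh(\pi M)$. The Taylor series of $\Psi$ therefore gives $[\Psi(g)]_*\le e^{O(M)}$.

We also have $p_M(g)\ge1$ on $X$ and $[p_M(g)]\le(1+[g]^2)^M$. Invert $p_M(g)$ by Lemma A.1 and use (2). Since $\sigma(g)=\Psi(g)/p_M(g)$,
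$$\log[\sigma(g)]_*\le CM\exp_\ell(3\Lambda).$$
Each neuron needs one further inversion, so the weight stays above $c\Lambda$. In the first layer $M=O(T)$. Induction on the layers gives
$$\log[f]_*\le\exp_{m-1}(CT\Lambda)=\exp_{m-1}\big(CR/(\log R)^2\big)=o(D).$$
Finally, truncate every $\alpha_k$ at $\nu=D/\sqrt{\log R}$. The total error is at most $\exp(o(D)-cD(\log R)^{3/2})$, which is negligible. □

## A.2 PROOF OF PROPOSITION 5.2

Throughout, $d=1$, and $W$ denotes a Wronskian. We argue by induction on $m$, treating $D$ as a real parameter. The induction hypothesis is used only in Lemma A.3.

**Behavior at $+\infty$.** For large $\operatorname{Re}z$, each $g\in\mathcal N_\ell$ equals $az+\Phi$. Here $a$ is real, and $\Phi$ is a real convergent power series in finitely many $e^{-\lambda_iz}$ with $\lambda_i>0$. This follows by induction, writing $\sigma(g)=1/(1+e^{-az}e^{-\Phi})$ if $a\ge0$, and using $\sigma(g)=1-\sigma(-g)$ otherwise.

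There are two consequences. First, a nonzero $u\in\mathcal S_\ell$ has a dominant term $cx^ke^{ax}$ as $x\to+\infty$, so
$$|u(x)|\ge e^{-Cx}\quad\text{for all large real }x.\tag{3}$$
Second, any finitely many such functions are holomorphic on
$$U=\{z:\operatorname{dist}(z,[x_0,\infty))\le c\}\cup\{z:\operatorname{Re}z\ge1/c\}$$
for small $c$, with $|1+e^{-g}|\ge1/2$ for all their pre-activations. We take $x_0$ to the left of $J$. On $U$, elements of $\mathcal N_\ell$ are $O(1+|z|)$, and elements of $\mathcal S_\ell$ are at most $e^{O(1+|z|)}$. Let $U_R=U\cap\{|z|\le3R\}$.

**Lemma A.2.** *Each $u\in\mathcal S_{m-1}$ has a rational approximant $\tilde u$ of degree $O(DR^{-1/4})$ with negligible error on $U_R$. Its denominator has no zeros on $U_R$.*

*Proof.* If $m=1$, then $u$ is a polynomial and we take $\tilde u=u$. Otherwise, (2) with $X=U_R$ and $\Lambda=\sqrt R$ gives $\log[u]\le\sqrt D$. Truncation at $\nu=DR^{-1/4}$ leaves an error of at most $\exp(-cDR^{1/4})$. □

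We use the coordinate $t$ defined by $z=3R/2+R/t$. The set $|t|\ge1$ is a disc inside $U_R$, and $[R,2R]$ lies in $|t|\ge2$. The next lemma finds a point that stays away from a given set and at which an exponent varies rapidly.

**Lemma A.3.** *Fix $h\in\mathcal N_{m-1}\setminus\mathcal N_{m-2}$ and $K\ge1$, and let $\tilde h$ be as in Lemma A.2. For every multiset $Z\subset\mathbb C$ of size $O(D)$, there is $t_0$ with $|t_0|<1$ such that*
$$\Big|\frac{d\tilde h}{dt}(t_0)\Big|\ge K\Big(1+\sum_{a\in Z}\frac1{|t_0-a|}\Big),\qquad\sum_{a\in Z}\log^+\frac1{|t_0-a|}=O(D).$$

*Proof.* Primes denote $d/dt$.

**Case $m=1$.** Here $R=D$ and $|\tilde h'(t)|=cD/|t|^2$. The mean of $1/|t-a|$ over $|t|<\tau$ is at most $2/\tau$. So some $t_0\ne0$ in that disc makes both sums at most $2|Z|/\tau$. A small constant $\tau$ suffices.

**Case $m\ge2$.** Consider the critical values of $\tilde h$ and its values on $Z$. There are $O(D)$ of them. Hence for some $M\in[D^4,2D^4]$, the annulus $\big||v|-M\big|<D^2$ contains none. The annulus also misses the image of $|t|\ge1$, where $\tilde h=O(R)$.

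Let $\Gamma=\{t:|\tilde h(t)|=M\}$ and $\delta(t)=\min(1,\operatorname{dist}(t,Z))$. For $t\in\Gamma$, the inverse branch of $\tilde h$ through $t$ is univalent on the disc of radius $D^2$ about $\tilde h(t)$. Its image lies in the unit disc and misses $Z$. Koebe's one-quarter theorem gives
$$|\tilde h'(t)|\,\delta(t)\ge D^2/4.$$
Thus every point of $\Gamma$ satisfies the first inequality. Moreover, $\int_\Gamma|\tilde h'|\,|dt|=2\pi M\deg\tilde h$, so $\int_\Gamma|dt|/\delta(t)\le D^{O(1)}$.

Put $n=\log D$. Let $Q(t)$ be monic of degree at most $n$, with all zeros in the unit disc. All poles of $\tilde h$ lie in $\{|\tilde h|>M\}$, whose boundary is $\Gamma$. So for some polynomial $P$ of degree at most $n$,
$$Q(t)\tilde h(t)-P(t)=\frac1{2\pi i}\int_\Gamma\frac{Q(s)\tilde h(s)}{t-s}\,ds\qquad(|t|\ge2).$$
As $|Q|\ge1$ there, $|\tilde h-P/Q|\le D^{O(1)}\max_\Gamma(|Q|\delta)$ for $z\in[R,2R]$.

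On the other hand, $\log_{m-2}n=R$. Apply Proposition 5.2 at depth $m-1$, with $n$ in place of $D$ and $J=[R,2R]$. It gives $\|h-P/Q\|_{[R,2R]}\ge e^{-O(n)}$. Therefore
$$\max_\Gamma(|Q|\delta)\ge e^{-O(n)}.$$

Choose $t_1,\dots,t_{\lfloor n\rfloor}\in\Gamma$ successively, in the manner of Leja points, with $\delta(t_i)\prod_{j<i}|t_i-t_j|\ge e^{-O(n)}$. The numbers
$$\pi_i=\delta(t_i)\prod_{j\ne i}\frac{|t_i-t_j|}2$$
are at most 1, and their product is at least $e^{-O(n^2)}$. So $\pi_i\ge e^{-O(n)}$ on a set $\mathcal I$ containing at least half of the indices.

Given $a\in Z$, let $t_i$ be the nearest point with $i\in\mathcal I$. Then $|t_j-a|\ge|t_j-t_i|/2$ for $j\in\mathcal I$, and hence
$$\sum_{j\in\mathcal I}\log^+\frac1{|t_j-a|}\le\log\frac1{\pi_i}=O(n).$$
Summing over $a\in Z$ and averaging over $j\in\mathcal I$ yields $t_0$. □

**Lemma A.4.** *For each $N\ge2$ there is $\kappa>0$ with the following property. Let $\varphi_1,\dots,\varphi_N$ be holomorphic on the unit disc, and let $\omega_1,\dots,\omega_N\in\mathbb C$ satisfy $\max|\omega_i-\omega_j|=1$. Suppose that each $W_S=W(\varphi_j:j\in S)$ has no zeros and satisfies $|W_S'/W_S-\sum_{j\in S}\omega_j|\le\kappa$. Then the indices have a partition into at least two parts, keeping equal $\omega_j$ together, such that*
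$$|W_{\{1,\dots,N\}}(0)|\ge\kappa\prod_{\text{parts }S}|W_S(0)|.$$

*Proof.* Multiplying each $\varphi_j(\xi)$ by $e^{-\omega_1\xi}$, we may assume $\omega_1=0$. Suppose there are counterexamples with $\kappa\to0$. Pass to a subsequence on which every $\omega_j$ converges, and partition the indices by their limits.

Consider a part with $p$ elements and limit $\omega$. Its functions span the kernel of $(\partial-a_p)\cdots(\partial-a_1)$, where the $a_k$ are the logarithmic derivatives of the ratios of successive Wronskians. Each $a_k$ tends uniformly to $\omega$. So the basis of this kernel whose Wronskian matrix at 0 is the identity converges to a basis of $\ker(\partial-\omega)^p$.

Up to sign, $W_{\{1,\dots,N\}}(0)/\prod_SW_S(0)$ is the Wronskian at 0 of the union of these bases. It tends to the Wronskian of a fundamental system of $\prod(\partial-\omega)^p$, which is nonzero. This is a contradiction. □

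**Lemma A.5.** *Fix $h_1,\dots,h_b\in\mathcal N_{m-1}$, distinct modulo $\mathcal N_{m-2}$, and $u_1,\dots,u_N\in\mathcal S_{m-1}$. Fix a partition of $\{1,\dots,N\}$ into $b$ blocks, with $j$ in block $i(j)$. Let $J$ be admissible, and let $P_j$ be polynomials of degree $O(D)$ with $\|P_j\|_J\le e^{O(D)}$. If $\|W(u_jP_j:i(j)=i)\|_J\ge e^{-O(D)}$ for each $i$, then*
$$\|W(e^{h_{i(j)}}u_jP_j:j\le N)\|_J\ge e^{-O(D)}(|J|/R)^{\sum_j\deg P_j+o(D)}.$$

*Proof.* Replace $h_i,u_j$ by their approximants from Lemma A.2, and put
$$\Omega_S=\exp\Big(-\sum_{j\in S}\tilde h_{i(j)}\Big)\,W\big(e^{\tilde h_{i(j)}}\tilde u_jP_j:j\in S\big).$$
This is a fixed polynomial in the derivatives of $\tilde h_i,\tilde u_j,P_j$. By the inequalities of Cauchy and Markov, the replacement changes it negligibly on $J$.

A fixed power $q$ of the product of all denominators makes $q\Omega_S$ a polynomial of degree at most $\sum_{j\in S}\deg P_j+o(D)$. Normalize $q(x_0)=1$. The zeros of $q$ lie outside $U_R$, and $\deg q=O(DR^{-1/4})$. Hence $\log|q|=o(D)$ on $J$ and on $|t|=1$.

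No $\Omega_S$ vanishes identically. Indeed, the functions within each block are independent by hypothesis. The differences $\tilde h_i-\tilde h_{i'}$ are non-constant, and exponentials of rational functions with non-constant differences are independent over $\mathbb C(z)$.

Let $\mu(F)$ be the mean of $\log|F|$ on $|t|=1$. For a polynomial $F(z)$ of degree $O(D)$, factoring gives $\log\|F\|_J\le\mu(F)+O(D)$. Thus
$$\mu(\Omega_S)\ge-O(D)\tag{4}$$
when $S$ is a block. We extend (4) to unions $S$ of blocks by induction on their number. For this we take Wronskians and derivatives in $t$, which changes each $\mu(\Omega_S)$ by $O(\log R)$.

Let $Z$ list, with multiplicity, the finite zeros and poles in $t$ of all $\Omega_{S'}$ and all $\tilde h_i'-\tilde h_{i'}'$ with $i\ne i'$. Apply Lemma A.3, with a large constant $K$, to the difference of two exponents occurring in $S$. Let $H$ be the largest value of $|\tilde h_i'-\tilde h_{i'}'|(t_0)$ over blocks in $S$. Then
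$$H\ge K\Big(1+\sum_{a\in Z}|t_0-a|^{-1}\Big).$$

Substitute $t=t_0+\xi/H$ with $|\xi|<1$. Then $|t-a|\ge|t_0-a|/2$ for all $a\in Z$. So each function used to define $Z$ has logarithmic $\xi$-derivative at most $2/K$ in modulus.

Divide the functions indexed by $S$ by one of their exponentials, say $e^{\tilde h_{i_0}}$. They then satisfy the hypothesis of Lemma A.4 with $\omega_j=(\tilde h_{i(j)}'-\tilde h_{i_0}')(t_0)/H$. Since $H\ge1$, returning from $\xi$ to $t$ preserves the resulting inequality. The exponential factors cancel, so
$$|\Omega_S(t_0)|\ge\kappa\prod_{\text{parts }S'}|\Omega_{S'}(t_0)|,$$
where each part is a smaller union of blocks.

Factoring and using the second bound of Lemma A.3 gives $\log|\Omega_{S'}(t_0)|=\mu(\Omega_{S'})+O(D)$ for every $S'$. This proves (4) for $S$.

Finally, apply (F1) to $q\Omega_{\{1,\dots,N\}}$ in the variable $z$. Undo the replacement and restore the exponential factor, which is at least $e^{-O(R)}$ on $J$. □

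**Lemma A.6.** *Let $g_1,\dots,g_w\in\mathcal N_{m-1}\setminus\mathcal N_{m-2}$ be distinct up to sign. Then $1,\sigma(g_1),\dots,\sigma(g_w)$ are linearly independent over $\mathcal S_{m-1}$.*

*Proof.* Apply Lemma A.5 with singleton blocks and $P_j=1$. It shows that a sum $\sum_iu_ie^{h_i}$, with $u_i,h_i$ as in that lemma, vanishes only if every $u_i$ does.

Choose a linear functional $\lambda$ on $\mathcal N_{m-1}$ that vanishes on $\mathcal N_{m-2}$ but on no $g_i$. Using $\sigma(-g)=1-\sigma(g)$, assume $\lambda(g_i)>0$.

Suppose $\beta+\sum_i\alpha_i\sigma(g_i)=0$ with coefficients in $\mathcal S_{m-1}$. Multiply by $\prod_i(1+e^{g_i})$ and expand. The terms whose exponents lie in one class $h+\mathcal N_{m-2}$ sum to zero, so we may multiply them by $e^{s\lambda(h)}$. Consequently,
$$\beta(x)+\sum_i\alpha_i(x)\,\sigma\big(g_i(x)+s\lambda(g_i)\big)=0\qquad\text{for all real }s.$$
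Fix a real $x$ at which the $g_i(x)$ are distinct. If some $\alpha_j(x)\ne0$, choose such a $j$ with $\lambda(g_j)$ largest. Its pole at $s=(\pi\sqrt{-1}-g_j(x))/\lambda(g_j)$ is not cancelled by any other term. Hence all $\alpha_j$ vanish, and so does $\beta$. □

**Depth.** We claim that a non-constant affine combination of neurons in layer $\ell$ lies outside $\mathcal N_{\ell-1}$. This is clear for the input layer, $\ell=0$. For the step, discard constant neurons and merge those whose pre-activations agree up to sign. The remaining pre-activations lie outside $\mathcal N_{\ell-2}$, so Lemma A.6 at depth $\ell$ applies. This proves the last sentence of Proposition 5.2.

**The inequality.** Write $f=f_0+\sum_{i=1}^wa_i\sigma(g_i)$ with $f_0\in\mathcal N_{m-1}$, $w\ge1$, $a_i\ne0$, and $g_i$ as in Lemma A.6. By that lemma, $1$ and $f$ are independent over $\mathcal S_{m-1}$.

Let $V_s$ be the real span of the monomials of degree at most $s$ in $f_0,e^{g_1},\dots,e^{g_w}$. Both $B=\prod_i(1+e^{g_i})$ and $A=fB$ lie in $V_{w+1}$. Fix a small $\theta>0$. Since $\dim V_s$ grows polynomially, there is an $s$ with
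$$v:=\dim V_{s+w+1}\le(1+\theta)\dim V_s.$$
Choose a basis $\psi_1,\dots,\psi_v$ of $V_{s+w+1}$ consisting of monomials. Grouping exponents modulo $\mathcal N_{m-2}$, write $\psi_j=e^{h_{i(j)}}u_j$ as in Lemma A.5.

Normalize $\|Q\|_J=1$, and put $F=Qf-P$ and $\varepsilon=\|F\|_J$. We may assume $\varepsilon\le e^{-CD}$ for a large $C$, since otherwise there is nothing to prove. Derivatives of $P,Q,F$ of any fixed order are at most $e^{O(D)}$ on $J$. Use the Landau–Kolmogorov inequality
$$\|F^{(j)}\|_J\le C\big(\|F\|_J^{1-j/k}\|F^{(k)}\|_J^{j/k}+\|F\|_J\big)$$
with a fixed $k\ge2v/\theta$. It gives $\|F^{(j)}\|_J\le e^{O(D)}\varepsilon^{1-\theta}$ for $j\le2v$.

Consider the $2v$ functions $\psi_jP,\psi_jQ$. For a block containing $p$ of the $\psi_j$,
$$W(u_jP,u_jQ)=Q^{2p}\,W(u_jf,u_j)+O\big(e^{O(D)}\varepsilon^{1-\theta}\big).$$
The Wronskian on the right is a fixed nonzero element of $\mathcal S_m$. If $J=[r,2r]$, it is at least $e^{-O(D)}$ in modulus throughout $J$, by (3). If $J$ is fixed, it is bounded away from zero on a fixed subinterval, where $Q$ has norm at least $e^{-O(D)}$ by (F1). In both cases Lemma A.5 applies and gives
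$$\|W(\psi_jP,\psi_jQ)\|_J\ge e^{-O(D)}(|J|/R)^{v(\deg P+\deg Q)+o(D)}.$$

The map $\chi\mapsto(\chi A,-\chi B)$ embeds $V_s$ in $V_{s+w+1}^2$. So a fixed change of basis turns $\dim V_s$ of our functions into $\chi(AQ-BP)=\chi BF$. Hence the same Wronskian is at most $e^{O(D)}\varepsilon^{(1-\theta)\dim V_s}$. Comparing the two bounds,
$$\varepsilon\ge e^{-O(D)}(|J|/R)^{\frac{1+\theta}{1-\theta}(\deg P+\deg Q)+o(D)}.$$
Choosing $\theta$ small in terms of $\eta$ completes the induction. □

## A.3 PROOF OF THEOREM 4.2

**Upper bound on the gap.** In Proposition 5.1, keep the terms with $|k|\le D-\max_{k'}\deg P_{k'}$. Their sum has degree at most $D$. On the fixed box, the remaining terms total at most $e^{o(D)}(C/T)^{D-o(D)}=R^{-D+o(D)}$.

**Lower bound on the gap.** Restrict to a segment in $X$ on which $f$ is not constant. Degrees do not increase. By Proposition 5.2, the error is at least $R^{-2D-o(D)}$. □

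## A.4 PROOF OF THEOREM 4.3

Take $G$ from Corollary 5.3, and fix $B$ with $X\subset[-B/4,B/4]$. Write $G(Bw)=\sum_kc_kw^k$, so that $|c_k|\le e^{o(D)}(B/\rho)^k$. Let $s_0\ge s_1\ge\cdots$ be the singular values of the Hankel matrix $\mathcal H=(c_{i+j+1})_{i,j\ge0}$.

We have $\mathcal H=\Delta\mathcal H'\Delta$ with $\Delta=\operatorname{diag}((2B/\rho)^i)$ and $\|\mathcal H'\|\le e^{o(D)}$. The product of the $D$ largest singular values is submultiplicative, so
$$\prod_{j<D}s_j\le R^{-D^2+o(D^2)}.\tag{5}$$

For $j<D$, the min–max principle gives a real unit vector $Q=(Q_0,\dots,Q_j)$ with $\|\mathcal HQ\|\le s_j$. With $Q(t)=\sum_iQ_it^i$,
$$Q(t)\,G(B/t)=P(t)+\sum_{i\ge0}(\mathcal HQ)_i\,t^{-i-1},\qquad\deg P\le j.$$
By (F3), $|G(B/t)-P/Q|\le e^{O(D)}s_j$ on some circle $|t|=\tau\in[2,3]$. Take the Cauchy integral over this circle in $w=1/t$. This removes the poles inside it and leaves a real approximant of degree at most $j$, with error at most $e^{O(D)}s_j$ on $X$.

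Let $R^{-L_j}$ be the best error of real rational approximation of degree $j$ to $G$ on $X$. By (5), $\sum_{j<D}L_j\ge D^2-o(D^2)$. By (1), $L_j\le2j+o(D)$. Since $L_j\le L_D$, each fixed $\theta\in(0,1)$ satisfies
$$\theta D\,L_D\ge\big(1-(1-\theta)^2-o(1)\big)D^2.$$
Letting $\theta\to0$ gives $L_D\ge2D-o(D)$. Adding $r$ yields an approximant to $f$ of degree $D+o(D)$ and error $R^{-2D+o(D)}$. This holds for all large $D$, so $\liminf\operatorname{rate}_D\ge2$. Theorem 4.2 gives the reverse inequality. □

## A.5 PROOF OF THEOREM 4.4

By Theorem 4.2, we may assume $d\ge49$. Apply Corollary 5.3 to each $f_j$ to obtain $r_j$ and $G_j$. Put $\varphi_j(w)=G_j(\rho w)$. Its Taylor coefficients are at most $e^{o(D)}$. Set
$$D'=D+\sum_j\deg r_j=D+o(D),\qquad b=\lfloor D'/d\rfloor+1,\qquad s=\lceil\sqrt d\rceil.$$
We write $A\lesssim\xi$ if all coefficients of $A$ are at most $R^{o(D)}\xi$ in modulus.

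**Lemma A.7.** *Let $q$ be a univariate polynomial with $\deg q<b\le N=O(D)$. If the coefficients of $q\varphi_j$ in degrees $(N,N+3b]$ are at most $\xi$ in modulus, then $q\lesssim\xi$.*

*Proof.* Normalize the largest coefficient of $q$ to have modulus 1. Let $p$ be the part of $q\varphi_j$ of degree at most $N$. Fix $\theta\in(0,1)$ and let $J'=[R^{-\theta},2R^{-\theta}]$. Then
$$\|q\varphi_j-p\|_{J'}\le3b\,\xi+e^{O(D)}R^{-\theta(N+3b)}.$$
By (F1), $\|q\|_{J'}\ge e^{-O(D)}R^{-\theta b}$. The interval $\rho J'$ is admissible, so (1) gives
$$\|q\varphi_j-p\|_{J'}\ge R^{-\theta(N+2b)-o(D)}.$$
Since $b\ge D/d$, we get $\xi\ge R^{-\theta(N+2b)-o(D)}$. As $\theta$ is arbitrary, $\xi\ge R^{-o(D)}$. □

**Lemma A.8.** *Let $k\le d$ and $E_k=3b+4b\lceil k/s\rceil$. Let $\Phi$ be the sum of at least $k$ of the functions $\varphi_j(w_j)$. Let $Q$ be a polynomial in the same variables, of degree at most $n<kb$, and let $n+sb\le N=O(D)$. If the coefficients of $Q\Phi$ in total degrees $(N,N+E_k]$ are $\lesssim\xi$, then $Q\lesssim\xi$.*

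*Proof.* We use induction on $k$. If $k\le0$ or $n<0$, then $Q=0$. Otherwise, single out one variable $w$ and write
$$\Phi=\varphi(w)+\Phi'(w'),\qquad\varphi=\sum_ic_iw^i,\qquad Q=\sum_lw^lQ_l(w').$$
Put $\gamma=N-n\ge sb$. The coefficient of $w^l$ in $Q\Phi$ is
$$Q_l\Phi'+\sum_{i\le l}c_{l-i}Q_i.\tag{6}$$
Its terms of degree in $(N-l,\,N-l+E_k]$ are $\lesssim\xi$. The sum over $i$ has degree at most $n$, and $\deg Q_l\le n-l$. We bound the slices $Q_l$ in four groups.

**Case $b\le l\le\gamma$.** Since $N-l\ge n$, the sum in (6) does not reach these degrees. The statement for $k-1$, with $(n-l,N-l)$ in place of $(n,N)$, gives $Q_l\lesssim\xi$.

**Case $\gamma<l\le\gamma+4b$.** The terms of $Q_l\Phi'$ with degree in $(n,\,n+E_k-4b]$ are $\lesssim\xi$. We have $E_k-4b=E_{k-s}$ and $n-l<(k-s)b$. The statement for $k-s$, with $(n-l,n)$ in place of $(n,N)$, gives $Q_l\lesssim\xi$.

**Case $l<b$.** Fix a monomial in $w'$ of degree $e\in(n-b,n]$. Let $q(w)$ be its coefficient in $\sum_{l<b}w^lQ_l$. Consider the exponents $l'\in(N-e,\,N-e+3b]$, all of which lie in $(\gamma,\gamma+4b]$.

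For such $l'$, the coefficient of our monomial in (6) is $\lesssim\xi$. By the first two cases, it differs from the coefficient of $w^{l'}$ in $q\varphi$ by $\lesssim\xi$. Lemma A.7 therefore gives $q\lesssim\xi$.

So each $Q_l$ with $l<b$ has degree at most $n-b$, up to terms that are $\lesssim\xi$. Discard those terms. As $l\le\gamma$, the argument of the first case applies with $(n-b,N-l)$ and gives $Q_l\lesssim\xi$.

**Case $l>\gamma+4b$.** Suppose $Q_i\lesssim\xi$ for all $i<l_0$, where $l_0\ge b$. Let $l_0\le l\le l_0+\gamma$. Up to terms that are $\lesssim\xi$, the sum in (6) has degree at most $n-l_0\le N-l$. The argument of the first case gives $Q_l\lesssim\xi$. At most $d$ such rounds cover all slices.

Each chain of deductions has length bounded in terms of $d$, so the total loss is $R^{o(D)}$. □

**Conclusion of the proof.** Suppose a rational function of degree $D$ approximates $f$ on $X$ with error $\varepsilon$. Subtracting $\sum_jr_j(x_j)$ gives $P/Q$ of degree at most $D'$. Normalize $\|Q\|_X=1$. Then
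$$F=Q\sum_jG_j(x_j)-P$$
satisfies $\|F\|_X\le\varepsilon+R^{-3D}$.

By (F1), the coefficients of $Q$ are at most $e^{O(D)}$. The $i$-th coefficient of $G_j$ is at most $e^{o(D)}\rho^{-i}$. Hence the terms of $F$ of degree above $5D$ contribute at most $R^{-3D}$ on $X$. Applying (F1) to the remaining polynomial bounds its coefficients by $e^{O(D)}(\varepsilon+R^{-3D})$.

Substitute $x=\rho w$ and apply Lemma A.8 with $k=d$, $n=D'$ and $N=D'+sb$. The polynomial $P$ does not contribute in degrees above $N$. The polynomial $Q(\rho w)$ has a coefficient of modulus at least $e^{-O(D)}$. Since $\lceil d/s\rceil\le s$ and $d\ge49$,
$$N+E_d\le D'+(5s+3)b\le(1+7/\sqrt d+o(1))D\le(2+o(1))D.$$
The lemma therefore gives
$$R^{-o(D)}\le\rho^{N+E_d}\,(\varepsilon+R^{-3D}).$$
It follows that $\varepsilon\ge R^{-(1+7/\sqrt d+o(1))D}$. □
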